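# A NECESSARY AND SUFFICIENT CONDITION FOR EFFICIENT ENTROPIC OPTIMAL TRANSPORT UNDER INFINITE-DIMENSIONAL DISTRIBUTION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A density ratio model can lower the variance bound for entropic optimal transport (EOT). The lower value is known to be attainable when the log ratio has a fixed finite number of parameters. We let the log ratio lie in an arbitrary normed space of bounded functions and determine exactly which spaces keep this property. Under a logarithmic moment condition, the bound is uniformly attainable if and only if the unit ball has fat-shattering dimension $o(t^{-2})$ at scale $t$. Sufficiency holds for every bounded cost and needs neither a smooth baseline nor a Donsker condition. When the criterion fails, there are models with a strictly positive formal gain in which no estimator recovers more than an arbitrarily small part of it. For a bounded Hilbert-valued basis, the criterion is relative compactness of its range.

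## 1 INTRODUCTION

Two samples can share information when their distributions are linked. Ma, Zhuang & Liu (2026) quantify this for EOT under the density ratio model (DRM) $dF_1/dF_0=\exp(\theta^\top Q)$. They show that the restriction lowers the efficiency bound from $V_{\rm NP}$ to $V_{\rm DRM}$ by the squared norm of a projection residual. They also show that empirical likelihood attains $V_{\rm DRM}$ when $Q$ is a fixed finite-dimensional basis on a compact set.

A short list of features rarely describes a shift exactly. Kernel tilts and smooth functions of selected coordinates are more plausible, and the projection formula still makes sense for them. It does not follow that an estimator can achieve the value that the formula predicts. For which spaces of tilts is the predicted gain attainable?

The answer depends on the fat-shattering dimension $\operatorname{fat}(t)$ of the unit ball of the space. The bound is uniformly attainable, in the sense of Section 3.1, exactly when

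$$\boxed{\ \lim_{t\downarrow0}\,t^2\operatorname{fat}(t)=0.\ }\tag{1}$$

There are three contributions. (1) Under this condition, we construct an estimator that attains $V_{\rm DRM}$, with valid Wald intervals. (2) For every space that violates it, we prove a minimax lower bound arbitrarily close to the unrestricted variance $V_{\rm NP}$. (3) We evaluate the criterion for Hilbert-valued bases and smoothness classes. The examples include efficient models whose unit balls are not Donsker.

## 2 RELATED WORK

**Inference for regularized transport.** Goldfeld et al. (2024) prove efficiency of empirical EOT with unrestricted marginals. The closest result to ours is the finite-dimensional theorem of Ma et al. (2026), which builds on the DRM likelihood of Qin (1998). Proposition 1 below is their projection identity with the span replaced by its closure. Our EOT expansion uses the strong-concavity argument of Rigollet & Stromme (2022).

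**Estimation with large nuisance spaces.** Cross-fitted orthogonal estimators usually require a product of two nuisance errors to be $o(n^{-1/2})$ (Chernozhukov et al., 2018). Hirshberg & Wager (2021) use balancing weights to remove the rate condition on the Riesz representer, under Donsker assumptions on a convex regression class. Our weights follow their idea. We handle the nonlinear DRM restriction and replace the Donsker assumptions by a condition that is also necessary. Lin et al. (2024) and Chang & Kuchibhotla (2026) debias smooth functionals in growing dimension. Lang, Liu & Qin (2026) obtain estimation rates in nonparametric exponential tilt models.

**Unattainable information bounds.** Ritov & Bickel (1990) and Robins & Ritov (1997) show that information bounds can be unattainable. Robins et al. (2009) obtain Hölder thresholds by perturbing two nuisance functions together, and Mou et al. (2022) use shattering in lower bounds for off-policy estimation. Our converse combines such joint perturbations with the paired cells of Paninski (2008). The entropy inequalities we need are due to Rudelson & Vershynin (2006). To our knowledge, the equivalence between (1) and attainability is new.

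## 3 STRUCTURED EOT ESTIMATION

### 3.1 Tilt space and transport target

Observations $z=(x,y)$ lie in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. The shift acts through $x$, and the coordinate $y$ may be absent. For $a=0,1$, we observe independent i.i.d. samples of size $n_a$ from $F_a$. Put $n=n_0+n_1$, $\rho_a=n_a/n$ and $F=\rho_0F_0+\rho_1F_1$. We write $Fh=\int h\,dF$.

The model is $dF_1=r\,dF_0$ with $\log r\in\mathcal V$, and the baseline $F_0$ is unrestricted. The target is

$$\Psi(F_0,F_1)=\inf_{P\in\Pi(F_0,F_1)}\Big\{\int c\,dP+\varepsilon\,\mathrm{KL}(P\,\|\,F_0\otimes F_1)\Big\}.$$

Its value at the two empirical marginals is $\widehat\Psi^{\rm NP}$.

**Assumption 1.** *The cost $c$ is bounded and measurable, $\varepsilon>0$ is fixed, and $\rho_0,\rho_1$ stay bounded away from zero. The normed space $\mathcal V$ consists of measurable functions of $x$, contains the constants, and satisfies $\|v\|_\infty\le\|v\|$. Its closed unit ball $\mathcal K$ has a countable subset that is dense for pointwise convergence.*

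A class *$t$-shatters* $x_1,\dots,x_m$ if there are levels $\ell_i$ such that, for every sign vector $s$, some member $v$ satisfies $s_i\{v(x_i)-\ell_i\}\ge t$ for all $i$. Let $\operatorname{fat}(t)$ be the supremum of such $m$ for $\mathcal K$. Because $\mathcal K$ is convex and symmetric, shattering means that its members interpolate every vector in $[-t,t]^m$. Indeed, half-differences remove the levels, and convex combinations then fix one coordinate at a time.

Let $u_0,u_1$ be the EOT potentials and let $\sigma$ be the logistic function. Set

$$\phi_a=u_a-F_au_a,\quad \zeta=\phi_1-\frac{\rho_1}{\rho_0}\phi_0,\quad \eta=\log\frac{\rho_1r}{\rho_0},\quad \pi=\sigma(\eta),\quad w=\pi(1-\pi).$$

Let $e$ be the residual from projecting $\zeta$ onto the closure of $\mathcal V$ in $L^2(w\,dF)$, and define

$$V_{\rm NP}=\sum_a\frac{F_a\phi_a^2}{\rho_a},\qquad V_{\rm DRM}=V_{\rm NP}-\frac{F(we^2)}{\rho_1^2}.\tag{2}$$

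Since $w\,dF=\rho_0\rho_1\,dF_1/(\rho_0+\rho_1r)$, these are the bounds of Ma et al. (2026) when $\mathcal V=\operatorname{span}(Q)$.

To express uniformity, we let $(F_0,F_1)$ depend on $n$. Put $\psi(s)=s^2\log^4(3+|s|)$. A sequence of pairs is *admissible* if

$$\sup_n\|\log r\|<\infty,\qquad \sup_nF\psi(e)<\infty.\tag{3}$$

The moment condition is automatic for a fixed pair when $\mathcal V$ is finite-dimensional. It is also automatic when $\mathcal V$ is dense among the square-integrable functions of $x$, since then $e=\zeta-F(\zeta\mid x)$ is bounded.

Write $\mathcal R_T(\widehat\Psi)=E\min\{n(\widehat\Psi-\Psi)^2,T\}$. A possibly randomized estimator *attains the bound uniformly* if

$$\limsup_n\{\mathcal R_T(\widehat\Psi)-V_{\rm DRM}\}\le0$$

for every $T<\infty$ and every admissible sequence.

### 3.2 Balanced EOT estimator

Assume (1). Then $d_\beta=1+\sup_t\{\operatorname{fat}(t)-\beta^2/t^2\}_+$ is finite for every $\beta>0$. For a sufficiently large absolute constant $C_1$, define

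$$\gamma(k)=C_1\inf_{0<\beta\le1}\big\{\beta\sqrt k+d_\beta\beta^{-1/2}k^{1/4}\big\},\qquad \alpha_n=\frac1{\log n}+\sup_{k\ge\sqrt n}\frac{\gamma(k)}{\sqrt k},$$

and put $R_n=1+|\log\alpha_n|^{1/2}$. The function $\gamma$ is nondecreasing, with $\gamma(0)=0$, $\gamma(1)\ge1$ and $\gamma(k)=o(\sqrt k)$. Hence $\alpha_n\to0$ and $R_n\to\infty$. These quantities depend only on $\mathcal V$.

Let $D(t)$ be the supremum, over finitely supported laws $\mu$, of the log covering number of $\mathcal K$ in $L^2(\mu)$ at radius $t$. A *net fit* on $k$ points with binary labels $A_i$ is defined as follows. Choose $t$ with $kt^2+D(t)\le\gamma(k)$, which Lemma 2 permits. Take a minimal $t$-net of $\mathcal K$ in the empirical norm of all $k$ points and multiply it by $R_n$. Return the element $v$ minimizing $\sum\{A_i-\sigma(v(Z_i))\}^2$ over a designated training subset.

For a vector $f$, define the levels $I_0(f)=\{i:|f_i|\le1\}$ and $I_j(f)=\{i:2^{j-1}<|f_i|\le2^j\}$ for $j\ge1$.

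**Algorithm 1: Balanced EOT**

1. Draw $N=\lfloor n-n^{2/3}\rfloor$ independent labels $A_i\sim\mathrm{Bernoulli}(\rho_1)$. Let $Z_i$ be the next unused observation of group $A_i$. Assign each index independently to a pilot set with probability $1/\log n$, and call the remaining set $I$. If a group runs out or is absent from the pilot set, return $\widehat\Psi^{\rm NP}$.
2. Compute $\tilde\zeta$ from the empirical EOT problem on the pilot set, using the same $\rho_a$. Compute the net fit $\tilde\eta$ on all $N$ points, trained on the pilot set. Put $\tilde w=\sigma'(\tilde\eta)$.
3. Choose $f\in\mathbb R^I$ to minimize $\tilde J(f)=\sum_I(\tilde w_i\tilde\zeta_i-f_i)^2/\tilde w_i$ subject to
$$\sup_{v\in\mathcal K}\Big|\sum_If_iv(Z_i)\Big|\le\sqrt{\alpha_nn},\qquad \sum_I\psi(f_i)\le\frac n{\sqrt{\alpha_n}}.\tag{4}$$
4. Split $I$ into two folds by fair coins. For $i\in I_j(f)$, let $\hat\eta_i$ be the value at $Z_i$ of the net fit on $I_j(f)$ trained on the fold not containing $i$.
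5. Return
$$\widehat\Psi^{\rm B}=\widehat\Psi^{\rm NP}-\frac{U}{n\rho_1},\qquad U=\sum_If_i\Big\{\hat\eta_i+\frac{A_i-\sigma(\hat\eta_i)}{\sigma'(\hat\eta_i)}\Big\}.$$

Here and below, a subscript $i$ on a function denotes its value at $Z_i$. The expression in braces estimates $\eta_i$ with second-order bias, and the weights nearly annihilate every tilt. Thus $U$ is an approximately unbiased estimator of zero, chosen to cancel noise in $\widehat\Psi^{\rm NP}$.

## 4 EFFICIENCY GEOMETRY

### 4.1 Population projection

Consider the submodels $dF_{a,t}\propto\exp(th_a)\,dF_a$, where $h_a$ is bounded, $F_ah_a=0$ and $h_1-h_0\in\mathcal V$.

**Proposition 1 (Canonical gradient).** *Under Assumption 1, the canonical gradient for these submodels is*

$$g_a=\frac{\phi_a}{\rho_a}-\frac{(a-\pi)e}{\rho_1},$$

*and $\sum_a\rho_aF_ag_a^2=V_{\rm DRM}$.*

*Proof.* By Lemma 1, the unrestricted gradient is $(\phi_a/\rho_a)_a$. The inner product of $((a-\pi)e)_a$ with a score is $F\{we(h_1-h_0)\}=0$, so $g$ is also a gradient. It is centered because $F(we)=0$. It lies in the closed tangent space because $g_1-g_0=(\zeta-e)/\rho_1$ belongs to the closure of $\mathcal V$. Pythagoras gives (2). □

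### 4.2 From population to sample orthogonality

The function $we$ is orthogonal to every tilt under $F$. On a sample, its inner products with tilts are typically of order $\sqrt n$ or larger. Under (1), a small change of the weights reduces all of them to $o(\sqrt n)$.

**Proposition 2 (Sample balance).** *Suppose Assumption 1 and (1) hold. Let $Z_1,\dots,Z_k$, with $k\le n$, be i.i.d. from $F$. Suppose $F(f^*v)=0$ for all $v\in\mathcal V$ and $F\psi(f^*)\le M$. For each $\tau\in(0,1]$, there are sample-dependent weights $f_i^\circ$ such that*

$$|f_i^\circ-f_i^*|\le\tau(1+2|f_i^*|),\qquad E\sup_{v\in\mathcal K}\Big|\sum_if_i^\circ v(Z_i)\Big|\le C\alpha_n\sqrt n,$$

*where $C$ depends only on $\tau$, $M$ and $\mathcal V$.*

Appendix C gives the proof. It uses no entropy integral, which is why non-Donsker classes are covered.

## 5 EFFICIENT ESTIMATION AND ITS LIMITS

**Theorem 1 (Characterization).** *Let $\mathcal V$ be as in Assumption 1. The following are equivalent.*

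1. *Condition (1) holds.*
2. *For every $\mathcal Y$, cost, regularization and sequence of sampling fractions satisfying Assumption 1, some estimator attains the bound uniformly.*

The next two theorems give stronger forms of the two implications.

### 5.1 Attainable efficiency and inference

**Theorem 2 (Efficient estimation).** *Suppose Assumption 1 and (1) hold.*

*(a) The estimator $\widehat\Psi^{\rm B}$ attains the bound uniformly. Without the moment condition in (3), the same risk inequality holds with $V_{\rm NP}$ in place of $V_{\rm DRM}$.*

*(b) Consider an admissible sequence for which there are $v_n\in\mathcal V$ with*

$$\|v_n\|=O(\sqrt n),\qquad F(\zeta-e-v_n)^2\to0.\tag{5}$$

*Write $Z_{aj}$ for the observations in group $a$. Then*

$$\sqrt n(\widehat\Psi^{\rm B}-\Psi)=\frac1{\sqrt n}\sum_{a=0}^1\sum_{j=1}^{n_a}g_a(Z_{aj})+o_p(1).\tag{6}$$

*Let $\widehat V_{\rm NP}$ be the empirical plug-in variance. Then*

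$$\widehat V:=\widehat V_{\rm NP}-\frac1{n\rho_1^2}\sum_I\frac{f_i^2}{\tilde w_i}=V_{\rm DRM}+o_p(1).$$

*If $\liminf V_{\rm DRM}>0$, then $(n/\widehat V)^{1/2}(\widehat\Psi^{\rm B}-\Psi)\Rightarrow N(0,1)$.*

For a fixed pair with converging sampling fractions, (5) is automatic, because $\zeta-e$ converges in $L^2$ to an element of the closure of $\mathcal V$. Equation (6), Proposition 1 and Le Cam's third lemma then show that $\widehat\Psi^{\rm B}$ is regular and semiparametrically efficient. For finite-dimensional $\mathcal V$, this recovers the attainability result of Ma et al. (2026), with a different estimator. Appendix D proves the theorem.

### 5.2 Loss of the efficiency gain

**Theorem 3 (Converse).** *Let $\mathcal V$ be as in Assumption 1 and suppose (1) fails. Let $\mathcal Y=\{0,1\}$, $c(z,z')=(y-y')^2/2$ and $\rho_1\to\rho\in(0,1)\setminus\{1/2\}$. There is $V_*>0$ with the following property.*

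*For every $\tau>0$, there are $R,T<\infty$ and, for infinitely many $n$, a finite family of model pairs. Every pair in the family satisfies $\|\log r\|\le R$, $\|e\|_\infty\le R$ and*

$$V_{\rm NP}\le V_*+\tau,\qquad V_{\rm DRM}\le\big\{1-\tfrac78(1-2\rho)^2\big\}V_*+\tau.$$

*Every estimator has $\mathcal R_T\ge V_*-\tau$ at some pair in the family.*

*If $\mathcal X\subset\mathbb R^d$ is compact, the same holds for $c(z,z')=\|z-z'\|^2/2$.*

The proof, in Appendix E, lets the baseline and the tilt oscillate together on a shattered set. Their product moves the target, but few observations share a cell, so the sample carries little information about the oscillation.

Taking $\tau$ small and choosing a worst pair for each such $n$ shows that statement 2 of Theorem 1 fails. The extra coordinate $y$ cannot be omitted in general. Without it, a dense $\mathcal V$ has $e=0$ and there is no gain to lose.

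## 6 EXAMPLES

**Hilbert-valued bases.** Let $q$ map $\mathcal X$ measurably into the unit ball of a separable Hilbert space. Take tilts $b+\langle\theta,q\rangle$, normed by the infimum of $|b|+\|\theta\|$ over representations. Then *(1) holds if and only if $q(\mathcal X)$ is relatively compact.*

For sufficiency, partition the range into $M_\delta$ sets of diameter at most $\delta$. All but $M_\delta$ points of a $t$-shattered set can be grouped into $m$ pairs $(x_j,x_j')$, each within one piece. With independent random signs $s_j$,

$$2tm\le E\Big\|\sum_js_j\{q(x_j)-q(x_j')\}\Big\|\le\delta\sqrt m.$$

Thus $\operatorname{fat}(t)\le M_\delta+\delta^2/(2t^2)$ for every $\delta>0$.

If the range is not relatively compact, some sequence $q(x_j)$ converges weakly while staying away from its limit. Along a subsequence, its components orthogonal to the limit are almost orthogonal and have norms bounded below. The first $m$ points are then shattered at a scale of order $m^{-1/2}$, so (1) fails.

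In particular, every continuous kernel on a compact metric space satisfies (1), with no condition on eigenvalue decay. Linear tilts on an infinite-dimensional unit sphere do not.

**Smoothness classes.** A Hölder ball of order $s$ on $[0,1]^d$ has $\operatorname{fat}(t)\asymp t^{-d/s}$, so the criterion is $s>d/2$.

The boundary can be resolved more finely. On $[0,1]$, a ball with concave modulus of continuity $\varpi$ shatters $m$ points at a largest scale of order $\varpi(1/m)$. The closest pair gives the upper bound, and linear interpolation on a grid gives the lower bound. The criterion is therefore $\varpi(h)=o(\sqrt h)$.

This includes $\varpi(h)=\sqrt h/\log(20/h)$, whose ball is not Donsker under Lebesgue measure. Indeed, a multiple of that ball contains all finite smooth-wavelet sums with level-$j$ coefficients at most $2^{-j/2}\varpi(2^{-j})$. Its Gaussian width is therefore at least a multiple of $\sum_j1/j=\infty$.

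## 7 DISCUSSION AND LIMITATIONS

Condition (1) is a combinatorial form of the familiar $n^{-1/4}$ rule. Under it, Lemma 3 gives fixed-design logistic regression over $\mathcal K$ a root-mean-square error of $o(k^{-1/4})$ from $k$ labels. If it fails, place about $t^{-2}$ labels at each of order $t^{-2}$ shattered points. Assouad's lemma then excludes that rate. The rate requirement is thus necessary for uniform efficiency here, as well as sufficient.

Necessity concerns uniform attainability. It does not exclude pointwise efficiency in models with more regular baselines. We assume correct specification, bounded log ratios and fixed regularization, and we do not show that the logarithmic factor in (3) is optimal. The net fits need not be computable in polynomial time. Whether penalized empirical likelihood reaches the same boundary is not settled here.

## A EOT EXPANSION

For a bounded cost, $\Psi(F_0,F_1)$ is the maximum of the dual objective

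$$F_0u_0+F_1u_1-\varepsilon(F_0\otimes F_1)(\kappa-1),\qquad \kappa=\exp\{(u_0\oplus u_1-c)/\varepsilon\}.$$

Maximizers exist, are unique up to opposite additive constants, and satisfy

$$\int\kappa(z,\cdot)\,dF_1=\int\kappa(\cdot,z)\,dF_0=1$$

(Di Marino & Gerolin, 2020). We use these equations to define the potentials at every $z$. Each potential then has oscillation at most that of $c$. Both are uniformly bounded under the normalization $F_0u_0=0$.

**Lemma 1.** *Let $(u_0,u_1,\kappa)$ belong to $(F_0,F_1)$, and let $(u_0',u_1')$ belong to another pair $(\mu_0,\mu_1)$. Put*

$$\varrho(z)=\Big|\int\kappa(z,\cdot)\,d\mu_1-1\Big|+\Big|\int\kappa(\cdot,z)\,d\mu_0-1\Big|,\qquad \bar\varrho^{\,2}=(\mu_0+\mu_1)\varrho^2.$$

*Normalize so that $\mu_0(u_0'-u_0)=0$. Then, with $C$ depending only on $\|c\|_\infty$ and $\varepsilon$,*

$$|\Psi(\mu_0,\mu_1)-\mu_0u_0-\mu_1u_1|\le C\bar\varrho^{\,2}+\varepsilon|(\mu_0\otimes\mu_1)(\kappa-1)|,\qquad |u_a'-u_a|\le C(\varrho+\bar\varrho).$$

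*Proof.* Let $s^2=\sum_a\mu_a(u_a'-u_a)^2$. By the normalization, $s$ is the $L^2(\mu_0\otimes\mu_1)$ norm of $(u_0'-u_0)\oplus(u_1'-u_1)$. The exponential is strongly convex on bounded intervals. Hence the dual objective $\mathcal D$ for $(\mu_0,\mu_1)$ satisfies

$$0\le\mathcal D(u')-\mathcal D(u)\le\bar\varrho s-s^2/C.$$

This gives $s\le C\bar\varrho$ and the first claim. The second follows from

$$\exp\{-(u_0'-u_0)(z)/\varepsilon\}=\int\kappa(z,\cdot)\exp\{(u_1'-u_1)/\varepsilon\}\,d\mu_1=1+O(\varrho(z)+s)$$

and its counterpart for $u_1'$. □

For empirical marginals, $E\varrho^2=O(1/n)$ at every fixed point and at every sample point. Since $\kappa-1$ is centered in each argument, also $E|(\mu_0\otimes\mu_1)(\kappa-1)|=O(1/n)$. Uniformly over all pairs, therefore,

$$\widehat\Psi^{\rm NP}-\Psi=\frac1n\sum_{a,j}\frac{\phi_a(Z_{aj})}{\rho_a}+O_p(1/n),\qquad \widehat V_{\rm NP}=V_{\rm NP}+o_p(1).\tag{7}$$

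Applying the same bounds to the pilot set gives $\sum_I(\tilde\zeta_i-\zeta_i)^2=O_p(\log n)$.

## B COMPLEXITY BOUNDS

Appendices B–D assume (1). We use two results of Rudelson & Vershynin (2006), with absolute constants $c_1,C>0$.

* **Uniform entropy** (Theorem 1.3, in the majorant form of their Section 5). Suppose $\operatorname{fat}(t)\le\nu(t)$ for all $t$, where $\nu$ is decreasing and $\nu(4t)\le\nu(t)/2$. Then $D(t)\le C\nu(c_1t)$.
* **Sup-norm entropy** (Theorem 4.4). Suppose a class of $[0,1]$-valued functions on $k$ points has fat-shattering dimension $d\ge1$ at scale $c_1$. Then it has a sup-norm $1/4$-net of log cardinality at most $Cd\log^2(3k/d)$.

The last expression is at most $C'k^{1/4}d^{3/4}$. We may take $c_1\le1/8$. This weaker bound then holds for $d=0$ too, because one function is a net.

**Lemma 2.** *For $k\ge1$, some $t$ satisfies $kt^2+D(t)\le\gamma(k)$. Moreover, for any points $x_1,\dots,x_k$, numbers $|b_i|\le1$, independent uniform signs $s_i$ and $\tau\in(0,1]$,*

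$$E\sup_{v\in\mathcal K}\sum_{i=1}^k(s_ib_i-\tau)\,v(x_i)_+\le C_\tau\gamma(k).\tag{8}$$

*Proof.* Fix $\beta\in(0,1]$. Since $\operatorname{fat}(t)=0$ for $t>1$, the uniform entropy bound applies with $\nu(t)=\beta^2/t^2+d_\beta/t$. Taking $t=\beta^{1/2}k^{-1/4}$ and then a nearly optimal $\beta$ proves the first claim.

For (8), set $\lambda=1+\tau/4$ and $t_l=\lambda^{-l}$. Let $L$ be the first index $l\ge0$ with $t_l\le\beta/\sqrt k$. For $1\le l\le L$, clip the functions $(v-t_l)/(t_{l-1}-t_l)$, $v\in\mathcal K$, to $[0,1]$. At scale $c_1$, the resulting class has dimension at most $\operatorname{fat}(c_1\tau t_l/4)$.

Threshold a sup-norm $1/4$-net of this class at $1/2$. This produces a family $\mathcal S_l$ of index sets with

$$\log|\mathcal S_l|\le C_\tau k^{1/4}\{(\beta/t_l)^{3/2}+d_\beta\}.$$

For each $v\in\mathcal K$, some $S_l\in\mathcal S_l$ satisfies $\{v>t_{l-1}\}\subset S_l\subset\{v>t_l\}$.

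Put $\tilde v=\sum_{l=1}^L(t_{l-1}-t_l)\mathbf 1_{S_l}$. Then $v_+/\lambda-t_L\le\tilde v\le\lambda v_+$, and hence $|\tilde v-v_+|\le(\lambda-1)\tilde v+\lambda t_L$. Since $|s_ib_i-\tau|\le2$,

$$\sum_i(s_ib_i-\tau)v(x_i)_+\le4kt_L+\sum_{l=1}^L\frac{\tau t_l}4\max_{S\in\mathcal S_l}\sum_{i\in S}\Big(s_ib_i-\frac\tau2\Big).$$

Because $E\exp\{\tau(s_ib_i-\tau/2)\}\le1$, each maximum has expectation at most $\tau^{-1}\log|\mathcal S_l|$. Summing the geometric series bounds the left side of (8) by

$$4kt_L+C_\tau k^{1/4}\big(\beta^{3/2}t_L^{-1/2}+d_\beta\big)\le C_\tau'\big(\beta\sqrt k+d_\beta k^{1/4}\big).$$

Take the infimum over $\beta$. □

**Lemma 3 (Net fit).** *Fix $k$ points with independent labels $A_i\sim\mathrm{Bernoulli}(\sigma(\eta_i))$, where $\eta\in R_n\mathcal K$. Select each point for training independently with probability $\theta$. Then the net fit satisfies*

$$E\sum_{i=1}^k(\hat\eta_i-\eta_i)^2\le\exp(CR_n)\,\gamma(k)/\theta.$$

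*Proof.* For a net element $v$, put $\delta_i(v)=\sigma(v_i)-\pi_i$. Let $B_i$ be the selection indicators. The excess training loss is

$$\ell(v)=\sum_iB_i\{\delta_i^2-2\delta_i(A_i-\pi_i)\}.$$

Hoeffding's lemma gives

$$E\exp\{-\ell(v)\}\le\prod_i\{1-\theta+\theta\exp(-\delta_i^2/2)\}\le\exp\{-\theta|\delta(v)|^2/4\}.$$

Therefore $E\max_v\{\theta|\delta(v)|^2/4-\ell(v)\}\le D(t)$. Comparison with the net element nearest to $\eta$ gives $E\ell(\hat\eta)\le\theta R_n^2kt^2$. It follows that $E|\delta(\hat\eta)|^2\le4R_n^2\gamma(k)/\theta$. Finally, $\sigma'\ge\exp(-R_n)/4$ on $[-R_n,R_n]$. □

**Lemma 4 (Summing over levels).** *Let $f$ have at most $n$ entries, with $\sum_i\psi(f_i)\le Mn$ and $M\ge1$. Then*

$$\Gamma(f):=\sum_{j\ge0}2^j\gamma(|I_j(f)|)\le C\alpha_n\sqrt{Mn}.$$

*Proof.* The moment bound gives $|I_j(f)|\le k_j:=CMn4^{-j}(1+j)^{-4}$. For large $n$ and $j\le(\log n)/8$, we have $k_j\ge\sqrt n$, so $\gamma(k_j)\le\alpha_n\sqrt{k_j}$. These terms sum to at most $C\alpha_n\sqrt{Mn}$. For the remaining terms, use $\gamma(k)\le C\sqrt k$ on the integers. They sum to at most $C\sqrt{Mn}/\log n$. Small $n$ are absorbed in $C$. □

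## C PROOF OF PROPOSITION 2

Let $\bar f(z)$ be the smallest number of the form $2^j$, $j\ge0$, that is at least $|f^*(z)|$. Then $\bar f\le1+2|f^*|$. The finite-dimensional minimax theorem and symmetry of $\mathcal K$ give

$$\min_{|f_i^\circ-f_i^*|\le\tau\bar f_i}\ \sup_{v\in\mathcal K}\Big|\sum_if_i^\circ v_i\Big|=\sup_{v\in\mathcal K}\sum_i\big(f_i^*v_i-\tau\bar f_i|v_i|\big)=:S.$$

We symmetrize while keeping the negative term, as Liang et al. (2015) do for quadratic offsets. Put $H_v=\tau\bar f|v|/2$ and $G_v=f^*v-H_v$. For an independent copy $Z_i'$, the orthogonality $F(f^*v)=0$ gives

$$f_i^*v_i-\tau\bar f_i|v_i|=E'\{G_v(Z_i)-G_v(Z_i')-H_v(Z_i)-H_v(Z_i')\}.$$

By Jensen's inequality and random exchanges of $Z_i$ with $Z_i'$,

$$ES\le2E\sup_{v\in\mathcal K}\sum_i\{s_iG_v(Z_i)-H_v(Z_i)\}.$$

On $I_j(f^*)$, each summand has the form

$$2^{j+1}\big\{(s_ib_i-\tau/4)(v_i)_++(s_ib_i'-\tau/4)(-v_i)_+\big\},$$

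where $|b_i|,|b_i'|\le1$ depend only on $Z_i$. Condition on the sample and apply (8) to each level and each of the two terms. This gives $ES\le C_\tau E\Gamma(f^*)$. Now apply Lemma 4 with $1+n^{-1}\sum_i\psi(f_i^*)$ in place of its $M$, and then Jensen's inequality. □

## D PROOF OF THEOREM 2

Along the sequence, $\|\eta\|$ is bounded. Hence $w$ is bounded below, and $\eta\in R_n\mathcal K$ eventually. We write $L_n$ for any factor of the form $\exp(CR_n)$. Such a factor is $\alpha_n^{-o(1)}$.

**Step 1: sampling.** Extend both samples to infinite i.i.d. sequences. This changes Algorithm 1 only on an event of vanishing probability. The pairs $(Z_i,A_i)$ are now i.i.d., with $Z_i\sim F$ and $P(A_i=1\mid Z_i)=\pi_i$.

Let $\mathcal G$ be generated by $Z_1,\dots,Z_N$, the pilot set and the pilot labels. Then $f$ is $\mathcal G$-measurable. Given $\mathcal G$, the labels in $I$ are independent with means $\pi_i$.

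Only $o_p(n)$ of the original observations lie outside $I$. Conditionally on all labels and pilot coins, their terms in (7) are independent and centered. Their sum is therefore $o_p(\sqrt n)$. The same holds with $g_a$ in place of $\phi_a/\rho_a$.

Put $\bar\phi=(1-\pi)\phi_0/\rho_0+\pi\phi_1/\rho_1$. Then $F\bar\phi=0$, and

$$\frac{\phi_a}{\rho_a}=\bar\phi+\frac{(a-\pi)\zeta}{\rho_1},\qquad V_{\rm DRM}=F\bar\phi^2+\frac{F\{w(\zeta-e)^2\}}{\rho_1^2}.\tag{9}$$

Replacing $e$ by zero in the last expression gives $V_{\rm NP}$.

**Step 2: the correction.** Let $\delta_i=\hat\eta_i-\eta_i$. Lemma 4 and (4) give $\max_i|f_i|\le\Gamma(f)\le C\alpha_n^{3/4}\sqrt n$. Applying Lemma 3 on each level, with $\theta=1/2$, yields

$$E\Big[\sum_I|f_i|\delta_i^2\Bigm|\mathcal G\Big]\le L_n\alpha_n^{3/4}\sqrt n,\qquad E\Big[\sum_If_i^2\delta_i^2\Bigm|\mathcal G\Big]\le L_n\alpha_n^{3/2}n.\tag{10}$$

Decompose

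$$U=\sum_If_i\eta_i+\sum_If_i\Big\{\delta_i+\frac{\pi_i-\sigma(\hat\eta_i)}{\sigma'(\hat\eta_i)}\Big\}+\sum_I\frac{f_i(A_i-\pi_i)}{\sigma'(\hat\eta_i)}.$$

The first sum is at most $\|\eta\|\sqrt{\alpha_nn}$ in absolute value, by (4). Taylor's theorem bounds the expression in braces by $L_n\delta_i^2$. Thus the second sum is $o_p(\sqrt n)$ by (10).

In the third sum, replace $\sigma'(\hat\eta_i)$ by $w_i$. Consider the resulting error on one fold, conditionally on $\mathcal G$, the fold coins and the labels of the other fold. It is centered, with variance at most $L_n\sum f_i^2\delta_i^2$, the sum being over that fold. By (10), it is $o_p(\sqrt n)$.

Together with (7) and (9), this shows that $\sqrt n(\widehat\Psi^{\rm B}-\Psi)=W+o_p(1)$, where

$$W=\frac1{\sqrt n}\sum_I\Big\{\bar\phi_i+\frac{A_i-\pi_i}{\rho_1}\Big(\zeta_i-\frac{f_i}{w_i}\Big)\Big\}.\tag{11}$$

**Step 3: the weights.** Define $J(f)=\sum_I(w_i\zeta_i-f_i)^2/w_i$. Lemma 3 with $\theta=1/\log n$, followed by Cauchy–Schwarz, gives $\sum_I|\tilde\eta_i-\eta_i|=O_p(n^{3/4}\log n)$.

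Split the indices according to whether $f_i^2\le n^{1/8}$. Uniformly over vectors satisfying (4),

$$\sum_If_i^2\Big|\frac1{\tilde w_i}-\frac1{w_i}\Big|\le L_n\Big\{O_p(n^{7/8}\log n)+\frac{Cn}{\sqrt{\alpha_n}\log^4n}\Big\}=o_p(n).\tag{12}$$

Appendix A and Cauchy–Schwarz give $\sum_If_i(\tilde\zeta_i-\zeta_i)=o_p(n)$ uniformly over the same set. Also $\sum_I(\tilde w_i\tilde\zeta_i^2-w_i\zeta_i^2)=o_p(n)$. Hence $\tilde J-J=o_p(n)$ uniformly over (4).

Fix $\tau\in(0,1]$. Apply Proposition 2 to $f^*=we$, conditionally on the pilot coins. The vector $f^\circ$ has imbalance $O_p(\alpha_n\sqrt n)$ and satisfies $\sum_I\psi(f_i^\circ)=O_p(n)$. It therefore satisfies (4) with probability tending to one.

By (3), $e^2$ is uniformly integrable. The law of large numbers gives

$$J(f^\circ)/n\le F\{w(\zeta-e)^2\}+C\tau+o_p(1).$$

Since $f$ minimizes $\tilde J$ and $\tau$ is arbitrary,

$$J(f)/n\le F\{w(\zeta-e)^2\}+o_p(1).\tag{13}$$

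**Step 4: risk.** For $\tau>0$, let $\mathcal E\in\mathcal G$ be the event that $J(f)/n\le F\{w(\zeta-e)^2\}+\tau$. Its probability tends to one. By (11),

$$E(W^2\mid\mathcal G)=\frac1n\Big(\sum_I\bar\phi_i\Big)^2+\frac{J(f)}{n\rho_1^2}.$$

Thus $E(W^2\mathbf 1_{\mathcal E})\le V_{\rm DRM}+\tau/\rho_1^2$, by (9). The truncated loss is bounded and Lipschitz, so uniform attainment follows.

The moment condition was used only to construct $f^\circ$ and to evaluate $J(f^\circ)$. Comparing instead with the feasible vector $0$ gives the bound $V_{\rm NP}$. This proves (a).

**Step 5: linearity and inference.** Expand

$$J(f)=\sum_Iw_i(\zeta_i-e_i)^2+\sum_I\frac{(w_ie_i-f_i)^2}{w_i}+2\sum_I(\zeta_i-e_i)(w_ie_i-f_i).$$

Orthogonality and the law of large numbers give $\sum_I(\zeta_i-e_i)w_ie_i=o_p(n)$. Equation (13) implies $\sum_If_i^2=O_p(n)$. By (4), (5) and Cauchy–Schwarz,

$$\Big|\sum_I(\zeta_i-e_i)f_i\Big|\le\|v_n\|\sqrt{\alpha_nn}+o_p(n)=o_p(n).$$

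Comparing the expansion with (13) yields $\sum_I(f_i-w_ie_i)^2=o_p(n)$.

Conditional Chebyshev now permits replacing $f_i/w_i$ by $e_i$ in (11). With Step 1, this proves (6). The same convergence, together with (7) and (12), gives consistency of $\widehat V$. Uniform integrability of $g_a^2$ gives Lindeberg's condition and the normal limit. □

## E PROOF OF THEOREM 3

**Construction.** There are $c_0>0$ and arbitrarily small $t$ with $\operatorname{fat}(t)\ge c_0/t^2$. Fix a large integer $L$. For such $t$, put $n=\lfloor c_0/(2Lt^2)\rfloor$ and $m=Ln$. Choose $2m$ points that are $t$-shattered, and label them $x_{j,o}$ with $j\le m$ and $o=\pm1$.

For $h=(h_0,h_1)$ in a fixed finite set, let

$$p_a=\tfrac13+h_a/\sqrt n,\qquad b=6(p_1-p_0).$$

For $s\in\{\pm1\}^m$, define $F_a$ as follows. Draw $j$ uniformly. Independently, draw $(\xi,y)\in\{\pm1\}\times\{0,1\}$ with

$$P_a(\xi)=\frac{1+ab\xi}2,\qquad P_a(y=1\mid\xi)=p_0+\frac\xi6.\tag{14}$$

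The observation is $(x_{j,\xi s_j},y)$.

Then $F_a(y=1)=p_a$, and the density ratio is $r(x_{j,o})=1+b\,o\,s_j$. We have $b=O(n^{-1/2})$ and $t\asymp n^{-1/2}$. Shattering therefore extends $\log r$ to an element of $\mathcal V$ with bounded norm.

On the support, $\mathcal V$ contains every function of $x$. Thus $e=\zeta-F(\zeta\mid x)$ is bounded. Shattering also shows that (5) holds for these pairs.

**The two bounds.** For the cost $(y-y')^2/2$, the target is the EOT value $H(p_0,p_1)$ between two Bernoulli laws. This holds because their potentials also solve the equations of Appendix A for $(F_0,F_1)$.

At $p_0=p_1=1/3$, symmetry gives $\phi_0=\phi_1=\Delta(y-1/3)$ for some $\Delta$. If $\Delta=0$, the marginal equations would require

$$\tfrac13+\tfrac23\exp\{-1/(2\varepsilon)\}=\tfrac23+\tfrac13\exp\{-1/(2\varepsilon)\},$$

which is false. So $\Delta\ne0$.

By Lemma 1, the potentials are continuous at this point, and $H$ is differentiable there with gradient $(\Delta,\Delta)$. Also $\operatorname{Var}_F(y)\to2/9$ and $F\{\operatorname{Var}(y\mid x)\}\to7/36$. Substitution in (2) gives

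$$V_{\rm NP}\to V_*:=\frac{2\Delta^2}{9\rho(1-\rho)},\qquad V_{\rm DRM}\to\big\{1-\tfrac78(1-2\rho)^2\big\}V_*.$$

**Risk.** Give $s$ the uniform prior. Suppose an observation's index $j$ occurs only once in the combined sample. Then its observed sign $\xi s_j$ is uniform and independent of all the other observed variables.

The number of observations with a repeated index has mean at most $n^2/m=n/L$. Changing one index changes this number by a bounded amount, so its variance is $O(n)$. With probability tending to one, it is at most $2n/L$.

Consider the auxiliary experiment that supplies, independently for each group $a$:

* $n_a$ independent $\mathrm{Bernoulli}(p_a)$ variables;
* $\lceil2n/L\rceil$ further independent draws from (14).

From these we can simulate the prior mixture of the data without knowing $h$, up to $o(1)$ in total variation. Draw the indices and $s$. Use draws from (14) at repeated indices. Use the Bernoulli variables with fresh uniform signs at all other indices.

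The auxiliary experiment consists of samples from smooth, strictly positive laws on finite sets. It is therefore locally asymptotically normal in $h$, with information matrix

$$\mathcal I_L=\tfrac92\operatorname{diag}(1-\rho,\rho)+O(1/L).$$

We apply the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) to the parameter $H(p_0,p_1)$. It states that the supremum, over finite sets of $h$, of the limiting minimax truncated risk is at least

$$E\min(G_L^2,T),\qquad G_L\sim N\big(0,\ \Delta^2\mathbf 1^\top\mathcal I_L^{-1}\mathbf 1\big).$$

This tends to $V_*$ as $L,T\to\infty$. The maximum risk over $s$ is at least its prior average. Choosing $L$, $T$ and then the finite set of $h$ large enough proves the claim for the first cost.

**The full quadratic cost.** Partition the compact set $\mathcal X$ into finitely many pieces of diameter at most $\delta$. After reducing $c_0$, we may take all $2m$ points in one piece. Let $\mu$ be the uniform law on these points.

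The prior average of $F_a$ is $\bar F_a=\mu\otimes\mathrm{Bernoulli}(p_a)$. The cost is additive in the two coordinates, so the potentials of $(\bar F_0,\bar F_1)$ are additive. Consequently $\Psi(\bar F_0,\bar F_1)$ equals $H(p_0,p_1)$ plus a known constant. The $x$-parts of the potentials have oscillation at most $\delta^2/2$ on the support.

We have $F_a\le C\bar F_a$ and $F_a-\bar F_a=m^{-1}\sum_js_j\lambda_{aj}$, where the $\lambda_{aj}$ are deterministic signed measures of bounded total variation. Apply Lemma 1 with $(\bar F_0,\bar F_1)$ as the reference pair.

Under the prior, $E\varrho(z)^2=O(1/m)$ for each $z$, and hence $E\bar\varrho^{\,2}=O(1/m)$. The term $(F_0\otimes F_1)(\kappa-1)$ is $m^{-2}$ times a quadratic form in $s$ with bounded coefficients, so it is $O_p(1/m)$.

It remains to bound the linear term. The $y$-marginals of $F_a$ and $\bar F_a$ agree, as do the $x$-marginals for $a=0$. The $x$-marginal for $a=1$ contributes $O_p(|b|/\sqrt m)=O_p(1/n)$. Therefore

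$$\Psi(F_0,F_1)=\Psi(\bar F_0,\bar F_1)+O_p(1/n),$$

and the risk bound is unchanged.

Lemma 1 also shows that the potentials of the two pairs differ by $o_p(1)$ in $L^2(F)$. Thus $V_{\rm NP}$ and $V_{\rm DRM}$ are within $O(\delta^2)+o_p(1)$ of their previous limits. Choose $\delta$ small and discard the exceptional sign vectors. They have prior probability $o(1)$, and the loss is bounded. □
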